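# Delayed Star Subgradients in Quasi-Convex Optimization: Randomized Oracle Complexity up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a continuous quasi-convex function, satisfying a Hölder condition, over a closed convex subset of the unit ball of $\mathbb R^n$, when every function value and star subgradient arrives $\tau$ iterations late. For $n\ge2$ and $2^{-2^n}\le\varepsilon\le1/2$, we show that the randomized oracle complexity is
$$(\tau+1)\min\Big\{\varepsilon^{-2},\ 1+\frac{n\log(1/\varepsilon)}{\log(\tau+2)}\Big\},$$
up to a factor $O(\log^2n)$ on either side. The main step is a parallel cutting-plane method for an arbitrary fixed separation oracle. It needs $O(1+n\log(1/\varepsilon)\log^2n/\log Q)$ rounds of $Q\ge2$ queries, and so beats the sequential rate once $\log Q\gg\log^2n$. Only oracle calls are counted; the method is not computationally efficient. Randomization is essential: for $\varepsilon\le c/n$ and $\tau\le e^{\sqrt n}$, no deterministic method improves by more than a constant factor on waiting for each answer.

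**Keywords:** delay; quasi-convex optimization; star subgradient; oracle complexity; parallel cutting-plane method

## 1. Introduction

This paper concerns the problem
$$\text{minimize } f(x)\quad\text{subject to } x\in X, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ is continuous and quasi-convex, and $X$ is a known nonempty closed convex subset of the unit ball. We write $f^*$ for the optimal value and $X^*$ for the solution set.

Problem (1) includes many fractional programs, as well as the convex feasibility problem. Its natural first-order information is a unit star subgradient $g(x)$, that is, an outer normal to the strict sublevel set at $x$. Under a Hölder condition of order $p$ and modulus $L$, call $x\in X$ an *$\varepsilon$-solution* if $f(x)-f^*\le L\varepsilon^p$. The star subgradient method finds one in $O(\varepsilon^{-2})$ iterations [2,3], and the center of gravity method does so in $O(n\log(1/\varepsilon))$ iterations [4].

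Pankoon and Nimana [1] introduced the delayed method DSSM-I,
$$x_{k+1}=P_X\big(x_k-\alpha_k\,g(x_{k-\tau_k})\big). \tag{2}$$
They proved convergence for bounded delays and left open how often a stale star subgradient can be reused. We address the quantitative question behind this: what does a delay $\tau$ cost the best possible method? Waiting for every answer multiplies the iteration count by $\tau+1$. To do better, a method must profit from the queries that are still in flight. This is equivalent to a speed-up from $Q=\tau+1$ parallel queries per round; see [5] for such oracle models, and [6] for delayed monotone variational inequalities.

For convex objectives, the parallel question goes back to Nemirovski [7], who conjectured that order $n\log(1/\varepsilon)/\log Q$ rounds are needed on the cube; see also [8]. Bubeck et al. [9] showed that, with polynomially many queries per round, $\tilde O(n^{1/3}\varepsilon^{-2/3})$ rounds suffice on the ball, and that the rate $\varepsilon^{-2}$ is optimal up to about $\sqrt n$ rounds. Their method smooths the objective and uses Fenchel subgradients, so it does not apply to (1). With separating hyperplanes alone, a grid of $e^{Cn}$ points gives a speed-up. We know of no earlier method with an unbounded speed-up for batches of size $e^{o(\sqrt n)}$.

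Our main result (Theorem 1) is that, for $\varepsilon\ge2^{-2^n}$, randomization gives a speed-up of order $\log Q/\log^2n$ for every $Q$ and every fixed separation oracle. Up to the factor $\log^2n$, this is the expression in Nemirovski's conjecture, and it is optimal for (1) at small $\varepsilon$. Together with lower bounds, it determines the cost of delay up to logarithmic factors in $n$ (Theorem 3).

The method keeps a probability distribution of normal directions. For each direction it also keeps a randomized procedure that bounds the support function of the target set. It resamples these procedures, reweights the directions, and adds new ones obtained by learning a smoothed version of the oracle. The stored object is related to the accuracy certificates of [10], the potential comes from the universal barrier [11], and the learning step is the low-degree algorithm of [12].

Section 2 collects the tools. Section 3 presents and analyzes the method. Section 4 proves the lower bounds and the complexity theorem, and Section 5 concludes.

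## 2. Preliminaries

Throughout, $n\ge2$ and $0<\varepsilon\le1/2$. The letters $c,C$ denote positive absolute constants, which may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $G$ for a standard Gaussian vector. A *convex body* is a compact convex set $D$ with nonempty interior. Its support function is $h_D$. If $0\in\operatorname{int}D$, its gauge is $\|\cdot\|_D$ and its polar is $D^\circ$.

A *star subgradient* of $f$ at $x$ is a vector $g$ with $\langle g,y-x\rangle\le0$ whenever $f(y)<f(x)$.

A random vector is *isotropic* if it has mean zero and identity covariance. A convex body is isotropic if its uniform distribution is.

**Fact 1** ([13]). *If $u$ is isotropic and log-concave and $|\theta|=1$, then $\mathbb E\langle\theta,u\rangle_+\ge c$. An isotropic convex body lies in $\sqrt{n(n+2)}\,\mathbb B$.*

**Fact 2.**

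*(i) ([14]) A log-concave density on $\mathbb R^j$ with covariance $\Sigma$ is bounded by $C^j(\det\Sigma)^{-1/2}$.*

*(ii) ([15,16]) If $u$ is isotropic and log-concave in $\mathbb R^n$, and $\varphi\ge0$ is convex and positively homogeneous, then $\mathbb E\varphi(G)\le C\sqrt{\log n}\,\mathbb E\varphi(u)$.*

*(iii) ([16]) If $D\subset\mathbb R^n$ is an isotropic convex body, then $\mathbb Eh_D(G)\le Cn\sqrt{\log n}$.*

We also use Sudakov's inequality, Gaussian concentration, the Vapnik–Chervonenkis (VC) theorem and the median-of-means estimator; see [17].

For a convex body $D$, define
$$\Phi(D)=\min_{s}\ \log\int e^{-h_{D-s}(u)}\,du .$$
The minimum is attained at the Santaló point $s(D)\in\operatorname{int}D$. This point is characterized by the fact that the log-concave density
$$\rho_D(u)=\exp\big(-h_{D-s(D)}(u)-\Phi(D)\big)$$
has mean zero. The function $\Phi$ is translation invariant, decreases as $D$ grows, and satisfies $\Phi(aD)=\Phi(D)-n\log a$. By Hölder's inequality, it is convex under Minkowski combinations.

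Homogeneity gives $\int h_D\,\rho_D=n$, so the differential entropy of $\rho_D$ is $\operatorname{Ent}(\rho_D)=\Phi(D)+n$. For any density $\rho'$ with finite entropy and mean $\bar u$, evaluating $-\int\rho'\log\rho_D$ gives
$$\Phi(D)+\int h_D\,\rho'=\operatorname{Ent}(\rho')+\operatorname{KL}(\rho'\|\rho_D)+\langle s(D),\bar u\rangle. \tag{3}$$

## 3. Algorithm and Complexity Results

**Assumption 1.** *There are $L,p>0$ such that $f(x)-f^*\le L\operatorname{dist}(x,X^*)^p$ for all $x\in\mathbb R^n$.*

**Assumption 2.** *At a query $x$, the oracle returns $f(x)$ and a unit star subgradient chosen by a fixed, unknown Borel rule. One query $x_k$ is made in iteration $k$, and its answer arrives at the end of iteration $k+\tau$.*

Computation between queries is free. Let $N(n,\tau,\varepsilon)$ be the least number of iterations within which some randomized method, on every instance, receives the answer at an $\varepsilon$-solution with probability at least $2/3$. The method can then return the best feasible point that it has seen.

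Let $r(n,Q,\varepsilon)$ be the corresponding number of rounds when each round consists of $Q$ simultaneous queries. For $Q=\tau+1$,
$$Q\,r(n,Q,\varepsilon)\le N(n,\tau,\varepsilon)\le2Q\,r(n,Q,\varepsilon). \tag{4}$$
Indeed, $Q$ consecutive queries cannot depend on each other's answers, and those answered within $N$ iterations lie in $\lfloor N/Q\rfloor$ such blocks. Conversely, a round can be simulated by $Q$ queries followed by $\tau$ idle iterations. The same inequalities hold for deterministic methods.

### 3.1. Cuts and Certificates

We work with the following **search problem**. A convex body $X_0\subset\mathbb R^n$ is given. Unknown are a translate $Y\subset X_0$ of $\frac\varepsilon2X_0$ and a Borel map $g:\mathbb R^n\to\mathbb R^n$ satisfying
$$h_Y(g(z))\le\langle g(z),z\rangle\qquad\text{for all }z.$$
The goal is to query a point $z$ with $g(z)=0$.

**Lemma 1.** *Problem (1) reduces to the search problem. Each search query costs at most one oracle call, at a point of $X$. The Hölder condition is needed only on $X$.*

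**Proof.** Suppose first that $X$ has interior. Fix $x^*\in X^*$, and put $X_0=X$ and $Y=x^*+\frac\varepsilon2(X-x^*)$. Every point of $Y$ is an $\varepsilon$-solution. Let $g(z)=z-P_X(z)$ outside $X$, and let $g(z)=0$ at $\varepsilon$-solutions. At any other $z\in X$, let $g(z)$ be the oracle's star subgradient. This is valid because $Y$ lies in the strict sublevel set at $z$. A run with the actual oracle coincides with the search run until an $\varepsilon$-solution is queried.

In general, make the same construction in the affine hull of $X$, projecting the answers onto its direction space. At a point $z\in X$ that is not an $\varepsilon$-solution, the strict sublevel set is open and contains $x^*$. Hence $\langle g(z),x^*-z\rangle<0$, and the projection is nonzero. Finally, take the product of $X$ with the unit ball of the orthogonal complement, and of $Y$ with $\varepsilon/2$ times that ball. The answers ignore the added coordinates. □

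Fix $\ell\ge1$, the intended progress per stage, and set
$$M=\lceil e^\ell\rceil,\qquad R=C_0n^2e^\ell,\qquad \delta=\frac1{100R},\qquad q=\lceil\delta^{-2}\rceil,$$
where $C_0$ is a sufficiently large absolute constant.

A **cut** is a pair $(v,B)$, where $v\in\mathbb R^n$ is known and $B$ is a random variable with the following properties.

- A fresh sample of $B$ can be drawn with at most $q$ simultaneous queries.
- $B\ge h_Y(v)$ always.
- $B$ lies in a known interval $[a,a+d]$, and its mean $\beta$ satisfies $d\le17R\,(\beta-h_Y(v))$.

The mean $\beta$ need not be known. A known inequality $h_Y(v)\le a$ is a cut with $d=0$, which we call *exact*.

A **bundle** consists of finitely many cuts $(v_i,B_i)$, known weights $\nu_i\ge0$, and a known number $b\ge\sum_i\nu_i\beta_i$. Its *excess* at a convex body $D$ is
$$\mathcal E(D)=\sum_i\nu_ih_D(v_i)-b.$$
Nonnegative combinations of bundles are bundles.

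A **certificate** consists of a known convex body $K$, finitely many cuts, and known $\rho_K$-integrable functions $w_i\ge0$ such that
$$\sum_iw_i(u)v_i=u,\qquad\int\beta(u)\rho_K(u)\,du\le n,\qquad\text{where }\beta(u):=\sum_iw_i(u)\beta_i .$$
No translate of $K$ is required to contain $Y$. However, $\beta(u)\ge h_Y(u)$ by sublinearity, so (3) with $D=Y$ and $\rho'=\rho_K$ gives
$$\Phi(K)\le\Phi(Y). \tag{5}$$

These notions are affine invariant. Under $x=s+Ax'$, a cut $(v,B)$ becomes $(A^{\mathsf T}v,B-\langle v,s\rangle)$, and $\Phi$ changes by an additive constant.

For the initial certificate, choose a polytope $K\supset X_0$ contained in a translate of $2X_0$. Its facet inequalities are exact cuts. Taking $w(u)$ to be optimal linear programming multipliers gives $\beta(u)=h_K(u)$, whose integral against $\rho_K$ is $n$. For this certificate,
$$\Phi(Y)-\Phi(K)\le n\log(4/\varepsilon). \tag{6}$$

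The next lemma converts a bundle into a certificate.

**Lemma 2.** *Suppose that a bundle satisfies $\Phi(D)+\mathcal E(D)\ge\phi$ for every convex body $D$. Then one can construct, without queries, a certificate with $\Phi(K)\ge\phi$.*

**Proof.** Discard the indices with $\nu_i=0$ or $v_i=0$; in the latter case $\beta_i\ge0$. Translating $D$ shows that $\sum_i\nu_iv_i=0$. The $v_i$ span $\mathbb R^n$, since otherwise stretching $D$ orthogonally to them would drive $\Phi+\mathcal E$ to $-\infty$. As $Y$ has interior, $b\ge\sum_i\nu_ih_Y(v_i)>0$.

For a vector $t$ with positive entries, $P_t=\{x:\langle v_i,x\rangle\le t_i\ \forall i\}$ is therefore a polytope with $0$ in its interior. The function
$$t\mapsto\log\int e^{-h_{P_t}(u)}du+\langle\nu,t\rangle$$
tends to $+\infty$ at infinity and at the boundary of the positive orthant. Let $t$ be a minimizer, and let $\rho$ be the density proportional to $e^{-h_{P_t}}$.

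By duality, $h_{P_t}(u)=\min\{\langle w,t\rangle:w\ge0,\ \sum_iw_iv_i=u\}$. The set $W(u)$ of minimizers is compact and convex, with radius at most a constant times $|u|$. Taking one-sided derivatives in $t$ under the integral, optimality gives
$$\langle\nu,\theta\rangle\ge\int\min_{w\in W(u)}\langle w,\theta\rangle\,\rho(u)\,du\qquad\text{for every direction }\theta.$$
The integrals $\int w\rho$ of measurable selections $w(u)\in W(u)$ form a compact convex set [18]. By separation, this set contains $\nu$. Fix a selection with $\int w\rho=\nu$.

Now $\int u\rho=\sum_i\nu_iv_i=0$, so $\rho=\rho_{P_t}$. Also $\langle\nu,t\rangle=\int h_{P_t}\rho=n$. The hypothesis at $D=P_t$ thus gives $\Phi(P_t)+n-b\ge\phi$.

Put $K=(b/n)P_t$, with multipliers $(n/b)\,w(bu/n)$. Then $\int\beta\rho_K=(n/b)\sum_i\nu_i\beta_i\le n$, and
$$\Phi(K)=\Phi(P_t)-n\log(b/n)\ge\Phi(P_t)+n-b\ge\phi.\qquad\square$$

### 3.2. The Reweighted Cut Method

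> **Algorithm 1** (Reweighted Cut Method)
>
> **Initialization:** Choose $\ell\ge1$ and the initial certificate above.
>
> **Iterative Step:** Given a certificate with body $K$, choose coordinates in which $\rho_K$ is isotropic.
>
> 1. Use one round to resample the stored cuts (Lemma 3).
> 2. Compute at most $M$ centers $y_j$ (Lemma 4).
> 3. Use one round to query Gaussian samples around the centers, and build new bundles (Lemma 6).
> 4. Combine the bundles into a certificate with $\Phi(K')\ge\Phi(K)+\ell$ (Lemma 7).
>
> **Update:** $K:=K'$. Stop if a zero answer has appeared, or if a step cannot be carried out.

Fix one stage, and write $\rho=\rho_K$ and $\nu_i=\int w_i\rho$. The weights $\nu$ and the number $n$ form a bundle, whose excess we denote by $\mathcal E_0$. Since $\sum_i\nu_ih_D(v_i)\ge\int h_D\rho$, identity (3) gives
$$\Phi(D)+\mathcal E_0(D)\ge\Phi(K)+\operatorname{KL}(\rho\|\rho_D). \tag{7}$$

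A *cell* is an intersection $E$ of at most $M$ closed half-spaces with $\rho(E)>0$. Let $\rho_E$ be $\rho$ conditioned on $E$, let $\bar u_E$ be its mean, and put $\nu_i^E=\int w_i\rho_E$.

**Lemma 3.** *One round of $\exp(O(\ell+\log n))$ queries yields, with probability at least $1-e^{-4n}$, numbers $b_E$ such that*
$$\int\beta\rho_E\le b_E\le\int\beta\rho_E+\frac1{M\rho(E)}\qquad\text{for all cells }E. \tag{8}$$
*When (8) holds, we can compute a ball of radius $R_0=Cn$ containing $Y$.*

**Proof.** Since $\sum_i\nu_ih_Y(v_i)\ge\int h_Y\rho\ge0$, the definition of a cut gives
$$W:=\sum_i\nu_id_i\le17R\sum_i\nu_i\big(\beta_i-h_Y(v_i)\big)\le17Rn .$$
If $W=0$, there is nothing to estimate. Otherwise draw $(u,i)$ with density $w_i(u)d_i\rho(u)/W$. Sample $B_i$, and toss a coin $\chi\in\{0,1\}$ with mean $(B_i-a_i)/d_i$. Then
$$\int_E\beta\rho=\sum_ia_i\int_Ew_i\rho+W\,\mathbb P(u\in E,\ \chi=1),$$
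and the first term is known. Cells have VC dimension $O(nM\log M)$. Hence $O((RnM)^2\,nM\log M)$ samples estimate the right side within $1/(2M)$ for all $E$ at once, with the required probability. Adding $1/(2M)$ and dividing by $\rho(E)$ gives (8). Each sample costs at most $q$ queries.

Let $Z$ be the known set of points $x$ with $\langle x,\bar u_E\rangle\le b_E$ for all cells. It contains $Y$. For distinct $x,x'\in Z$, put $\theta=(x-x')/|x-x'|$ and $E_\pm=\{u:\pm\langle\theta,u\rangle\ge0\}$. Since $\rho$ has mean zero,
$$|x-x'|\int\langle\theta,u\rangle_+\,\rho=\rho(E_+)\langle x,\bar u_{E_+}\rangle+\rho(E_-)\langle x',\bar u_{E_-}\rangle\le n+1 .$$
By Fact 1, $Z$ has diameter at most $Cn$. □

Assume (8), and translate so that $Y\subset R_0\mathbb B$. Let $I=[-R_0-1,R_0+1]^n$. Each pair $(\nu^E,b_E)$ is a bundle, whose excess we denote by $\mathcal E_E$. By sublinearity and (3), the inequality $\Phi(D)+\mathcal E_E(D)\le\Phi(K)+\ell$ implies that $y=s(D)$ satisfies
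$$\operatorname{Ent}(\rho_E)+\langle y,\bar u_E\rangle-b_E\le\Phi(K)+\ell. \tag{9}$$
The next lemma shows that these inequalities confine $y$ to a few small balls.

**Lemma 4.** *There are at most $M$ points $y_j$ and a finite family $\mathcal F$ of cells with the following property. Every $y\in I$ satisfying (9) for all $E\in\mathcal F$ is within distance $\Delta=C\sqrt{\ell\log n}$ of some $y_j$.*

**Proof.** Let $S$ be the set of $y\in I$ satisfying (9) for all cells. Suppose that $y_1,\dots,y_M\in S$ have pairwise distances at least $\Delta$. The sets
$$E_j=\{u:\langle y_j,u\rangle\ge\langle y_i,u\rangle\ \forall i\}$$
partition $\mathbb R^n$ up to null sets. Omitting those of measure zero, we have
$$\sum_j\rho(E_j)\operatorname{Ent}(\rho_{E_j})\ge\Phi(K)+n-\log M,\qquad\sum_j\rho(E_j)b_{E_j}\le n+1 .$$
Averaging (9) over the pairs $(y_j,E_j)$ gives
$$\int\max_j\langle y_j,u\rangle\,\rho(u)\,du\le\ell+\log M+1\le4\ell .$$
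Apply Fact 2(ii) to $\varphi(u)=\max_j\langle y_j-y_1,u\rangle$. With Sudakov's inequality, this yields
$$c\Delta\sqrt\ell\le\mathbb E\max_j\langle y_j,G\rangle\le C\ell\sqrt{\log n}.$$
This is impossible if the constant in $\Delta$ is large enough.

Thus a maximal $\Delta$-separated subset of $S$ has fewer than $M$ points, and the open $\Delta$-balls around them cover $S$. The remainder of $I$ is compact, and each of its points strictly violates some inequality (9). Finitely many of these inequalities therefore exclude the remainder. □

Call a convex body $D$ *critical* if $\Phi(D)+\mathcal E(D)\le\Phi(K)+\ell$ for $\mathcal E=\mathcal E_0$ and for every $\mathcal E=\mathcal E_E$ with $E\in\mathcal F$. These are the bodies that reweighting alone does not exclude. We show that each of them with Santaló point in $I$ contains most of a Gaussian distribution from a fixed finite list.

Put $\sigma=c_0/\sqrt{\log n}$, with $c_0$ a small absolute constant. Let $\mathcal P$ be the set of pairs $(s,A)$, with $A$ symmetric, such that
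$$s\in I,\qquad\min_j|s-y_j|\le\Delta,\qquad0\prec A\preceq\sigma\,\mathrm{Id},\qquad\det(A/\sigma)\ge e^{-\ell}.$$
Let $\mathcal N\subset\mathcal P$ be a net of mesh $\eta=c_0e^{-\ell}/\sqrt n$ in the Euclidean and operator norms. It can be chosen with $\log|\mathcal N|=O(n^2(\ell+\log n))$. Say that $(s,A)$ *fits* $D$ if
$$s+6A\mathbb B\subset D\qquad\text{and}\qquad\mathbb P(s+4AG\notin D)\le\frac1{64n}.$$

**Lemma 5.** *If $D$ is critical and $s(D)\in I$, then some element of $\mathcal N$ fits $D$.*

**Proof.** Let $\Sigma$ be the covariance of $\rho_D$, with eigenvalues $\lambda_i^2$. Put $c_1=C\sqrt{2\pi e}$, with $C$ from Fact 2(i). By (7), $\operatorname{KL}(\rho\|\rho_D)\le\ell$.

Project both densities onto the span of the $j$ eigenvectors with $\lambda_i>c_1$. This does not increase the divergence. The marginal of $\rho$ has entropy at most $\frac j2\log(2\pi e)$. The marginal of $\rho_D$ is bounded by $C^j\prod_{\lambda_i>c_1}\lambda_i^{-1}$. Hence
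$$\sum_{\lambda_i>c_1}\log(\lambda_i/c_1)\le\ell. \tag{10}$$
Put $s_0=s(D)$ and $A_0=\sigma\min\{\mathrm{Id},c_1\Sigma^{-1/2}\}$, with the minimum taken spectrally. By (10) and Lemma 4, $(s_0,A_0)\in\mathcal P$.

Let $D_0=D-s_0$. The density $\rho_D$ is the law of $\Gamma U$, where $U$ is uniform on $D_0^\circ$ and $\Gamma$ is an independent Gamma$(n+1)$ variable. Thus $\sqrt{(n+1)(n+2)}\,\Sigma^{-1/2}D_0^\circ$ is isotropic. Since $\|\cdot\|_{D_0}=h_{D_0^\circ}$, Facts 1 and 2(iii) give
$$\|\Sigma^{-1/2}x\|_{D_0}\le|x|,\qquad\mathbb E\|\Sigma^{-1/2}G\|_{D_0}\le C\sqrt{\log n}.$$
In particular, $\|x\|_{D_0}\le c_1e^\ell|x|$ by (10). Also, $A_0$ is $\sigma c_1\Sigma^{-1/2}$ times a contraction. Therefore $\|A_0x\|_{D_0}\le\sigma c_1|x|$ and, by Jensen's inequality, $\mathbb E\|A_0G\|_{D_0}\le Cc_0$.

Take $(s,A)\in\mathcal N$ within $\eta$ of $(s_0,A_0)$. For small $c_0$, we have $\|s-s_0\|_{D_0}\le1/10$ and $\mathbb E\|AG\|_{D_0}\le1/10$. Moreover, $x\mapsto\|Ax\|_{D_0}$ is Lipschitz with constant $Cc_0/\sqrt{\log n}$. For small $c_0$, this gives $s+6A\mathbb B\subset D$. It also gives $\mathbb P(\|AG\|_{D_0}>1/5)\le1/(64n)$, by Gaussian concentration. So $(s,A)$ fits $D$. □

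A critical body may avoid all the points that we query, so the individual answers need not cut it. Averages of answers do cut it, and their normals can be learned.

**Lemma 6.** *One round of $\exp(O(\ell\log^2n))$ queries achieves the following with probability at least $1-e^{-4n}$. Either a zero answer appears, or for every $(s,A)\in\mathcal N$ we obtain a bundle whose excess is at least $1$ at every body that $(s,A)$ fits.*

**Proof.** For each $j$, query $\exp(C\ell\log^2n)$ independent samples from the normal distribution $\mathsf N(y_j,\sigma^2\mathrm{Id})$.

Fix $(s,A)\in\mathcal N$ and use the coordinates $x=s+Ax'$. Rescale the nonzero answers $g(z)$ to unit length in these coordinates. Since $\|A^{-1}\|\le e^\ell/\sigma$, we now have $Y\subset R\mathbb B$.

Let $\zeta,\xi$ be independent standard Gaussian vectors, and put
$$z=\tfrac12\zeta+\tfrac{\sqrt3}2\xi,\qquad\bar g(\zeta)=\mathbb E[g(z)\mid\zeta],\qquad b_0=\mathbb E\langle g(z),z\rangle .$$
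Expand $g=\sum_\alpha g_\alpha H_\alpha$ in orthonormal Hermite polynomials. Then $\bar g=\sum_\alpha2^{-|\alpha|}g_\alpha H_\alpha$ and $\sum_\alpha|g_\alpha|^2\le1$. Truncating $\bar g$ at degree $J=\lceil\log_2(1/\delta)\rceil$ causes an $L^2$ error of at most $\delta$. It leaves at most $n(n+1)^J=\exp(O(\ell\log^2n))$ scalar coefficients.

*Estimation.* Choose $j$ with $|s-y_j|\le\Delta$. Let $\omega$ be the density of $\mathsf N(s,A^2)$ with respect to $\mathsf N(y_j,\sigma^2\mathrm{Id})$, and put $m=(s-y_j)/\sigma$. Then
$$\log\omega(s+AG)\le\ell+\tfrac12|m|^2+\langle Am/\sigma,G\rangle .$$
Consequently,
$$\big(\mathbb E\,\omega(s+AG)^2\big)^{1/2}\le\Omega:=\exp\big(\ell+\tfrac32\Delta^2/\sigma^2\big)=\exp(O(\ell\log^2n)).$$

Let $\psi$ be either $\langle g(z),z\rangle$ or a coordinate of $g(z)H_\alpha(z)$ with $|\alpha|\le J$. Under the sampling distribution, $\omega\psi$ is an unbiased estimator of $\mathbb E\psi$. By Cauchy–Schwarz and the hypercontractive bound $\mathbb EH_\alpha^4\le9^{|\alpha|}$, its second moment is at most $\Omega\max\{3^J,2n\}$. Cauchy–Schwarz also shows that an event of probability $\pi$ for $z$ has sampling probability at least $\pi^2/\Omega$.

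Use medians of means and a union bound over $\mathcal N$ and the coefficients. With probability at least $1-e^{-4n}$, we obtain the following for every $(s,A)$.

- A number $\hat b$ with $|\hat b-b_0|\le1/4$.
- A polynomial within $2\delta$ of $\bar g$ in $L^2$.
- A queried point in $\{z:\langle g(z),z\rangle\le5\}$, provided this set has Gaussian measure at least $1/(104n)$.

Project the values of the polynomial onto $\mathbb B$, and round them to a finite $\delta$-net of $\mathbb B$. This gives a known function $v(\zeta)$ with finitely many values, such that $|v|\le1$ and $\|v-\bar g\|_{L^2}\le3\delta$.

*Case 1: $\hat b<4$.* The variable $5-\langle g(z),z\rangle$ has mean at least $3/4$ and second moment at most $52n$. By Cauchy–Schwarz, it is nonnegative with probability at least $1/(104n)$. So some queried point satisfies $\langle g(z),z\rangle\le5$. If $g(z)=0$, we are done. Otherwise the exact cut $(g(z),\langle g(z),z\rangle)$, with weight $1$, has excess at least $1$ at every $D\supset6\mathbb B$.

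*Case 2: $\hat b\ge4$.* For each value $v_i$ with $\mu_i:=\mathbb P(v(\zeta)=v_i)>0$, define $B_i$ as follows. Draw $\zeta$ conditioned on $v(\zeta)=v_i$. Query $q$ conditionally independent copies $z_1,\dots,z_q$ of $z$ given $\zeta$, and let $\tilde g$ be the average answer. Put
$$B_i=\frac1q\sum_{t=1}^q\min\{\langle g(z_t),z_t\rangle,R\}+R|\tilde g-v_i|+\frac14 .$$
Each term of the sum is at least $h_Y(g(z_t))\ge-R$. Hence $B_i\ge h_Y(v_i)+1/4$ and $B_i\in[-R,3R+1/4]$, so $(v_i,B_i)$ is a cut. Moreover,
$$\sum_i\mu_i\beta_i\le b_0+R(\delta+3\delta)+\tfrac14\le\hat b+1 .$$
Thus the weights $\mu_i$ and the number $b=\hat b+1$ form a bundle.

Suppose that $(s,A)$ fits $D$. Then $0\in D$ and $\mathbb P(4\zeta\notin D)\le1/(64n)$. Since $\mathbb E[\zeta\mid z]=z/2$, we have $\mathbb E\langle\bar g(\zeta),\zeta\rangle=b_0/2$. Therefore
$$\sum_i\mu_ih_D(v_i)\ge\mathbb E\big[\langle v(\zeta),4\zeta\rangle\mathbf 1_{\{4\zeta\in D\}}\big]\ge2b_0-12\delta\sqrt n-\tfrac12\ge2\hat b-\tfrac32\ge b+1.\qquad\square$$

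**Lemma 7.** *If the conclusions of Lemmas 3 and 6 hold and no zero answer has appeared, we can construct a certificate with $\Phi(K')\ge\Phi(K)+\ell$.*

**Proof.** Consider the finite list of bundles with excesses
$$\mathcal E_0,\qquad\mathcal E_E\ \ (E\in\mathcal F),\qquad\mathcal E_0+\ell\,\mathcal E'.$$
Here $\mathcal E'$ ranges over the bundles of Lemma 6 and the $2n$ exact cuts $(\pm\mathbf e_i,R_0)$, where the $\mathbf e_i$ are the coordinate vectors.

For every convex body $D$, some member $\mathcal E$ of the list satisfies $\Phi(D)+\mathcal E(D)\ge\Phi(K)+\ell$. If $D$ is not critical, this holds by definition. If $D$ is critical, then some $\mathcal E'(D)\ge1$: use a coordinate cut when $s(D)\notin I$, and Lemmas 5 and 6 otherwise. Now apply (7).

Write the members as $\mathcal E^{(1)},\dots,\mathcal E^{(k)}$. Each $\Phi+\mathcal E^{(j)}$ is convex under Minkowski combinations. Hence the set
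$$\{t\in\mathbb R^k:\text{there is }D\text{ with }t_j>\Phi(D)+\mathcal E^{(j)}(D)\text{ for all }j\}$$
is open, convex and upward closed. It does not contain the constant vector with entries $\Phi(K)+\ell$. Separation gives a convex combination of the bundles with $\Phi+\mathcal E\ge\Phi(K)+\ell$ at every convex body. Apply Lemma 2. □

We can now prove the main result.

**Theorem 1.** *Let $2^{-2^n}\le\varepsilon\le1/2$ and $Q\ge1$. The search problem can be solved, with probability at least $2/3$, in*
$$C\Big(1+n\log(1/\varepsilon)\,\min\Big\{1,\frac{\log^2n}{\log(2Q)}\Big\}\Big)$$
*rounds of $Q$ queries. The same bound holds for $r(n,Q,\varepsilon)$, even if the Hölder condition is imposed only on $X$.*

**Proof.** Put $\ell=\log Q/(C_1\log^2n)$, with $C_1$ large.

If $\ell<1$, use the center of gravity method. By Grünbaum's inequality, each nonzero answer multiplies the volume of the localization set by at most $1-1/e$. This set contains $Y$, so $O(n\log(1/\varepsilon))$ queries suffice.

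If $\ell\ge1$, run Algorithm 1 for $T=\lfloor n\log(4/\varepsilon)/\ell\rfloor+1$ stages. Each stage uses two rounds of at most $Q$ queries. Conditionally on the success of the earlier stages, it fails with probability at most $2e^{-4n}$. Since $T\le n2^{n+1}$, all stages succeed with probability at least $2/3$. If no zero answer appeared, Lemma 7 would then increase $\Phi(K)$ by $T\ell>n\log(4/\varepsilon)$. This contradicts (5) and (6).

The last assertion follows from Lemma 1. □

**Remark 1.**

(i) The earlier estimates [15] (Theorem 1.5 and Corollary 1.7), which include a bound of E. Milman, can replace Fact 2(ii) and (iii). The same proof then gives $\log^6n$ in place of $\log^2n$.

(ii) The lower bound on $\varepsilon$ is used only in the union bound over stages.

(iii) The oracle must be fixed in advance, because cuts created in one stage are sampled again later.

## 4. Lower Bounds and the Cost of Delay

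All instances in this section have $X=\mathbb B$, $L=p=1$, and
$$f(x)=\min\{|x-x^*|,2\varepsilon\},\qquad x^*\in\mathbb B .$$
Call a unit vector $g$ *admissible* at $z$ if $\langle g,z-x^*\rangle\ge2\varepsilon$. Such a vector is a star subgradient at $z$. Its existence implies $f(z)=2\varepsilon$, so $z$ is not an $\varepsilon$-solution. Where no other answer is specified, the oracle returns $(z-x^*)/|z-x^*|$, or a fixed unit vector if $z=x^*$.

Part (i) below adapts the classical bisection argument [4]. Part (ii) uses a variant of the wall idea of [9].

**Theorem 2.**

*(i) If $\varepsilon\le1/(64n)$, then $r(n,Q,\varepsilon)\ge c\,n\log(1/\varepsilon)/\log(2Q)$.*

*(ii) For every $\varepsilon\le1/2$, $r(n,Q,\varepsilon)\ge c\min\{\varepsilon^{-2},\,n/\log(nQ)\}$.*

**Proof.** (i) Put $m=\lfloor\log_4(1/(2\varepsilon\sqrt n))\rfloor\ge\frac14\log_2(1/\varepsilon)$. Start from the box $[-n^{-1/2},n^{-1/2}]^n$, and perform $nm$ steps, cycling through the coordinates. In step $j$, let $i_j$ be the active coordinate, and let its interval have center $c_j$ and half-length $w_j$. Replace it by the interval with center $c_j+s_jw_j/2$ and half-length $w_j/4\ge2\varepsilon$, where $s_j$ is an independent random sign. Let $x^*$ be the center of the final box.

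A query $z$ *fails test $j$* if $s_j(z_{i_j}-c_j)\le0$. The oracle returns $-s_j\mathbf e_{i_j}$ for the first failed test. This answer is admissible, so an $\varepsilon$-solution passes all tests.

Let $j_t$ be the largest test index reached by any query in the first $t$ rounds. While $j_t<nm$, the history depends only on the method's randomness and $s_1,\dots,s_{j_t}$, and the later signs remain independent and uniform. A new query passes the next $i$ tests with probability at most $2^{-i}$. Hence
$$\mathbb E(j_{t+1}-j_t)\le\sum_{i\ge0}\min\{1,Q2^{-i}\}\le\log_2Q+3 .$$
Success requires $j_r=nm$, and Markov's inequality proves (i).

(ii) Let $T=\lfloor c\min\{\varepsilon^{-2},n/\log(nQ)\}\rfloor$; we may assume $T\ge1$. Put
$$h=\frac1{4\sqrt T},\qquad\theta^2=\frac{2\log(100QT^2)}n,\qquad r_j=2\varepsilon+h\theta(T-j).$$
For small $c$, we have $2\varepsilon\le h/4$ and $\theta^2T\le1/16$. Thus $\theta r_0\le h/2$.

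Let $v_1,\dots,v_T$ be independent and uniform in $\{\pm n^{-1/2}\}^n$. Put $c_t=h(v_1+\dots+v_t)$ and $x^*=c_T$. For a unit vector $u$ independent of $v_j$, Hoeffding's inequality gives
$$\mathbb P(\langle u,v_j\rangle>\theta)\le\frac1{100QT^2}. \tag{11}$$
At a query $z$, the oracle tries the following rules for $t=0,\dots,T-1$ in order, and returns the first answer found.

- (a) If $z\ne c_t$ and $u_t=(z-c_t)/|z-c_t|$ satisfies $\langle u_t,z-c_j\rangle\ge r_j$ for all $t\le j\le T$, return $u_t$.
- (b) Otherwise, if $\langle v_{t+1},z-c_t\rangle\le h/2$, return $-v_{t+1}$.

By Markov's and Hoeffding's inequalities, with probability at least $1-\frac1{16}-\frac1{100}$ we have $|x^*|\le1$ and $\langle v_{t+1},x^*-c_{t+1}\rangle\ge-h/4$ for all $t$. On this event, all answers from (a) and (b) are admissible, and the instance is valid.

Consider an auxiliary run. In round $s+1$, it returns the value $2\varepsilon$ and applies the rules only with $t,j\le s$. It returns $-v_{s+1}$ whenever it reaches (b) with $t=s$. Its queries in round $s+1$ are independent of $v_{s+1},\dots,v_T$.

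We compare its answers with the true ones. A failure of the truncated rule (a) is a failure of the true rule (a). Suppose that the truncated rule (a) returns $u_t$. Unless $\langle u_t,v_j\rangle>\theta$ for some $j>s$, we have
$$\langle u_t,z-c_j\rangle\ge r_s-h\theta(j-s)=r_j\qquad(j>s),$$
so the true oracle agrees. Suppose instead that the auxiliary run reaches (b) with $t=s$. Then $|z-c_s|<r_s\le r_0$, and the true oracle agrees unless $\langle v_{s+1},z-c_s\rangle>\theta|z-c_s|$.

By (11), the answers agree for $T$ rounds except with probability $1/100$. With probability greater than $1/2$, the instance is therefore valid and every answer in these rounds is admissible. Hence $r(n,Q,\varepsilon)>T$. □

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, $n\ge2$, $\tau\ge0$ and $2^{-2^n}\le\varepsilon\le1/2$. Put*
$$\Lambda=\min\Big\{\varepsilon^{-2},\ 1+\frac{n\log(1/\varepsilon)}{\log(\tau+2)}\Big\}.$$
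*Then*
$$\frac{c\,(\tau+1)\Lambda}{\log^2n}\le N(n,\tau,\varepsilon)\le C(\tau+1)\Lambda\log^2n .$$
*If $\varepsilon\le1/(64n)$, the lower bound holds without the factor $\log^2n$. If $n\ge\varepsilon^{-2}\log(n(\tau+1))$, then $N(n,\tau,\varepsilon)=\Theta((\tau+1)\varepsilon^{-2})$, and DSSM-I attains this order.*

**Proof.** Run (2) with $\tau_k=\tau$ and $\alpha_k=\alpha=\varepsilon/(2\tau+1)$. As in [1], set $x_{-\tau}=\dots=x_0$; here this costs an initial wait of $\tau$ iterations. Fix $x^*\in X^*$.

If $x_{k-\tau}$ is not an $\varepsilon$-solution, its strict sublevel set contains $x^*+\varepsilon\mathbb B$. Thus $\langle g(x_{k-\tau}),x_{k-\tau}-x^*\rangle\ge\varepsilon$. Since $|x_k-x_{k-\tau}|\le\tau\alpha$, the estimate of [1] (Lemma 3) becomes
$$|x_{k+1}-x^*|^2\le|x_k-x^*|^2+(2\tau+1)\alpha^2-2\alpha\varepsilon=|x_k-x^*|^2-\frac{\varepsilon^2}{2\tau+1}.$$
Hence $N=O((\tau+1)\varepsilon^{-2})$. Theorem 1 and (4) complete the upper bound.

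For the lower bounds, use (4), $r\ge1$ and Theorem 2. Part (i) covers $\varepsilon\le1/(64n)$. For larger $\varepsilon$, use part (ii), together with $\log(1/\varepsilon)\le C\log n$ and $\log(nQ)\le C\log n\,\log(\tau+2)$. The final assertion also follows from part (ii). □

We finish by checking that Theorem 1 has no deterministic counterpart. The threshold $e^{\sqrt n}$ below is the one in Matoušek's lower bound for weak $\varepsilon$-nets [19].

**Proposition 1.** *If $\varepsilon\le c/n$, every deterministic method needs at least $c\,n\log(1/\varepsilon)/(1+n^{-1}\log^2Q)$ rounds of $Q$ queries.*

**Proof.** Put $a=\log Q+a_0$, where $a_0$ is a large constant, and let $c_2$ be a small constant. If $a>c_2n$, the claim follows from Theorem 2(i). Assume $a\le c_2n$.

An adversary maintains a convex body $P$ of points $x^*$ for which all answers so far are admissible. Initially $P=\mathbb B$. Define
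$$\Psi(P)=\max_{y\in\mathbb R^n,\ \lambda>0}\Big\{\log\int_Pe^{-\lambda|x-y|^2/2}dx+\frac n4\log\lambda\Big\}.$$
Taking $y=0$ and $\lambda=n$ gives $\Psi(\mathbb B)\ge-\frac n4\log n-Cn$. At a maximizer, $\Psi(P)\le\frac n2\log2\pi-\frac n4\log\lambda$. Hence
$$\lambda\le n\exp\big(C+4(\Psi(\mathbb B)-\Psi(P))/n\big). \tag{12}$$

Suppose that $2\varepsilon\sqrt\lambda\le1$. Translate and rescale so that $y=0$ and $\lambda=1$; a margin of $1$ then ensures admissibility. Let $\mu$ be the standard Gaussian measure conditioned on $P$. The first-order conditions say that $\mu$ has mean zero and $\int|x|^2d\mu=n/2$. Being more log-concave than the Gaussian, $\mu$ satisfies $\mu(\langle u,x\rangle\ge t)\le e^{-t^2/2}$ for unit $u$ and $t\ge0$. The Paley–Zygmund inequality gives $\mu(|x|\ge\sqrt n/2)\ge c$.

Repeated queries receive their earlier answers. At a new query with $|z|>1+2\sqrt a$, answer $z/|z|$, and delete the points with $\langle z/|z|,x\rangle>|z|-1$. The total deleted mass is at most $Qe^{-2a}\le e^{-a}$.

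All other new queries have $|z|\le3\sqrt a$. With probability at least $1-2e^{-a}$, a Gaussian vector satisfies $|G|\le2\sqrt n$ and $\langle G,z\rangle\le6a$ at all of them. For such a $G$, answer $-G/|G|$, and retain only the half-space $\langle G,x\rangle\ge6a+2\sqrt n$. This gives margin $1$.

By Fubini's theorem, the expected $\mu$-mass of this half-space is at least $c\,e^{-Ca^2/n}$. This exceeds $6e^{-a}$ when $a_0$ is large and $c_2$ is small. So some suitable $G$ leaves a convex body of mass at least $\frac c2e^{-Ca^2/n}$.

Thus $\Psi$ decreases by at most $C(1+a^2/n)$ per round. By (12) and $\varepsilon\le c/n$, the condition $2\varepsilon\sqrt\lambda\le1$ persists for $c\,n\log(1/\varepsilon)/(1+a^2/n)$ rounds. Any $x^*$ in the final body defines an instance consistent with these rounds. □

**Remark 2.** For $\varepsilon\le c/n$ and $\tau\le e^{\sqrt n}$, Proposition 1 and the center of gravity method show that the deterministic complexity is $\Theta((\tau+1)\,n\log(1/\varepsilon))$. For $\tau=\lfloor e^{\sqrt n}\rfloor$ and $2^{-2^n}\le\varepsilon\le c/n$, Algorithm 1 is faster than every deterministic method by a factor of order at least $\sqrt n/\log^2n$.

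## 5. Conclusions

For $2^{-2^n}\le\varepsilon\le1/2$, we determined the randomized oracle complexity of quasi-convex minimization under a delay $\tau$, up to logarithmic factors in the dimension. In high dimension, DSSM-I is already optimal. At high accuracy, the queries in flight are worth a factor $\log(\tau+2)$ to a randomized method, up to $\log^2n$. To a deterministic method they are worth only a constant as long as $\tau\le e^{\sqrt n}$. The upper bound applies to convex feasibility with any fixed separation oracle.

Two questions remain. Theorem 1 improves on waiting only when $\log\tau$ exceeds a constant multiple of $\log^2n$, so the exact order at high accuracy for delays polynomial in $n$ is open. It is also open whether the speed-up can be achieved with computation polynomial in $n$, $Q$ and $\log(1/\varepsilon)$.
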